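\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cas}{\operatorname{cas}}
\newcommand{\Mh}{\widehat{M}}
\newcommand{\Nh}{\widehat{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{A Note on the Worst Case Error of Truncated\\
Maximal Volume Approximations of Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Hoog and Hegland proposed to approximate a matrix by the rank $r$ truncated
singular value decomposition of its maximal volume pseudo skeleton approximation
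from $p>r$ rows and $q\ge p$ columns. They bounded the Chebyshev norm of the error
for symmetric positive definite matrices and left the general case open. It is
shown that their result does not extend, even to symmetric indefinite matrices, and
that no rate of decay of the singular values restores it. For every positive
nonincreasing sequence $(\sigma_k)$, every $1\le r<p=q$ and all sufficiently large
$n$, the worst error over the real $n\times n$ matrices with singular values
$\sigma_1,\ldots,\sigma_n$ equals $\sigma_1+\sqrt{p\,\sigma_1\sigma_2}$ up to
absolute constant factors.

If $\sigma_k=O(\sigma_{2k})$ and $n$ is at least an absolute constant times $q$,
the worst error, capped at $\sigma_1$, is determined up to constant factors as a
function of $r,p,q$ and $n$. This gives the oversampling which the method needs in
that range. For example, if $\sigma_k=k^{-s}$, $p=q$, and both $r$ and $n/r$ tend
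to infinity, the worst error is $O(\sigma_{r+1})$ exactly when
$n/r+\sqrt r=O((p/r)^{s-1/2})$, which is impossible for $s<3/2$.
\end{abstract}

\section{Introduction}

The rank $r$ truncated singular value decomposition $M_r$ of a matrix $M$ with
singular values $\sigma_1\ge\sigma_2\ge\cdots$ reproduces every element of $M$ to
within $\sigma_{r+1}$. In terms of the Chebyshev norm
$\|M\|_C=\max_{i,j}|M_{i,j}|$ one has
\[\|M_r-M\|_C\le\|M_r-M\|_2=\sigma_{r+1}.\]
One would like to have a similar guarantee for approximations which are built from
a few rows and columns of $M$. The volume of a matrix $A$ with no more rows than
columns is $\vol(A)=\sqrt{\det(AA^T)}$.

\begin{definition}[Truncated maximal volume approximation]
Let $M\in\R^{n,n}$ be nonsingular and let $1\le p\le q<n$. Order the rows and
columns such that
\begin{equation}\label{eq:blocks}
M=\begin{bmatrix}A&B\\C&D\end{bmatrix},
\end{equation}
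where $A$ has maximal volume among all $p\times q$ submatrices. Then
\[\Mh=\begin{bmatrix}A\\C\end{bmatrix}A^+\begin{bmatrix}A&B\end{bmatrix}\]
is a \emph{maximal volume pseudo skeleton approximation} of $M$. For $1\le r<p$,
its rank $r$ truncated singular value decomposition $\Mh_r$ is a \emph{truncated
maximal volume approximation} of $M$.
\end{definition}

For $p=q$, Goreinov and Tyrtyshnikov~\cite{GT} proved that
$\|\Mh-M\|_C\le(p+1)\sigma_{p+1}$. De Hoog and Hegland refined this bound as follows.

\begin{theorem}[{de Hoog--Hegland \cite[Theorem 4]{HH}}]\label{thm:HH}
Every maximal volume pseudo skeleton approximation satisfies
\[\|\Mh-M\|_C^2\le\frac{q+1}{q-p+1}\cdot
  \frac{p+1}{\sigma_1^{-2}+\cdots+\sigma_{p+1}^{-2}}.\]
\end{theorem}

Osinsky and Zamarashkin~\cite{OZ} obtained a rank $r$ approximation with error at
most $2\sigma_{r+1}$ from $2r-1$ rows and columns. They truncate $A$ rather than
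$\Mh$, and they maximise the product of the $r$ largest singular values of $A$.
The approximation $\Mh_r$ was put forward in~\cite{HH} as an alternative which
needs only the ordinary volume.

\begin{theorem}[{de Hoog--Hegland \cite[Corollary 2]{HH}}]\label{thm:HHspd}
If $M$ is symmetric positive definite, $r<p=q$, and $A$ is a principal submatrix
of maximal volume, then
\[\|\Mh_r-M\|_C\le\sigma_{r+1}+\frac{p+1}{\sigma_1^{-1}+\cdots+\sigma_{p+1}^{-1}}.\]
\end{theorem}

If $\sigma_k$ is of order $k^{-s}$, this error is $O(\sigma_{r+1})$ for all $p>r$
and all $n$. The proof uses the inequality $\sigma_{r+1}(\Mh)\le\sigma_{r+1}$.
For general matrices one has
\begin{equation}\label{eq:triangle}
\|\Mh_r-M\|_C\le\|\Mh-M\|_C+\sigma_{r+1}(\Mh),
\end{equation}
and it is observed in~\cite{HH} that an extension of Theorem~\ref{thm:HHspd}
would follow from a condition like $\sigma_{r+1}(\Mh)=O(\sigma_{r+1})$. Whether
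an extension holds without such a condition is left open there.

Here we show that it does not, and we determine what holds instead. We fix a
sequence $\sigma_1\ge\sigma_2\ge\cdots>0$ and let $\cM_n$ be the set of real
$n\times n$ matrices whose singular values are exactly $\sigma_1,\ldots,\sigma_n$.
The worst case error is
\[\cE_n=\cE_n(r,p,q)=\sup_{M\in\cM_n}\|\Mh_r-M\|_C,\]
where the supremum includes all admissible choices of $A$ and of the truncation.
Apart from the trivial bound $\cE_n\ge\sigma_{r+1}$, our lower bounds hold however
these choices are made. For $p=q$ all our examples are symmetric.

Theorem~\ref{thm:free} shows that, for every sequence $(\sigma_k)$ and all
$r<p\le q$, one has $\cE_n\ge\sigma_1$ once $n$ is large enough. The guarantee is
then no better than that of the zero matrix. For $p=q$ and large $n$ one has, with
absolute constants,
\[\cE_n\asymp\sigma_1+\sqrt{p\,\sigma_1\sigma_2}.\]
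Thus the order of the best bound which is independent of the dimension involves
only the first two singular values, and it \emph{grows} with the oversampling. In
view of Theorem~\ref{thm:HH}, this loss is caused by the truncation.

The dependence on the dimension is given in Corollary~\ref{cor:slow}. If
$\sigma_k\le\Lambda\sigma_{2k}$ for all $k$ and $n/q$ exceeds an absolute constant,
then $\min\{\cE_n,\sigma_1\}\asymp\min\{\Psi,\sigma_1\}$ with constants depending
only on $\Lambda$, where
\begin{equation}\label{eq:Psi}
\Psi=\sigma_r+\sqrt{\frac{p}{q-p+1}}\;\sigma_p+
\sqrt{\frac{p}{q-p+r}}\;\min\left\{\frac nr\,\sigma_p,\ \sqrt{\frac nr}\,\sigma_r\right\}.
\end{equation}
Take the sequence $\sigma_k=k^{-2}$, which is used as an illustration in~\cite{HH},
and let $r$ and $n/r$ tend to infinity. In the above range, an error
$O(\sigma_{r+1})$ is then guaranteed exactly when $p$ is at least of order
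$r^{1/3}n^{2/3}+r^{4/3}$ if $q=p$, and at least of order $\sqrt{rn}$ if $q=2p$.
In the positive definite case $p=q=r+1$ is enough.

The closest earlier results concern $\Mh$ itself. The theory of rank revealing
Gaussian elimination gives $\sigma_j(\Mh)\le(1+5pn)\sigma_j$ for $p=q$, see Damle,
Glas, Townsend and Yu~\cite[Theorem 3.1]{DGTY} and the earlier papers~\cite{Pan,MG}.
It is also known that the error of $\Mh$ in the spectral and Frobenius norms can
exceed the optimal error by a factor which grows with $n$, see~\cite{DGTY,ZO}.
That phenomenon is our starting point. What is needed here is to produce it in $r$
directions at once, with a prescribed spectrum and a possibly rectangular submatrix
of globally maximal volume. Theorem~\ref{thm:sv} does this, and gives upper and
lower bounds on the singular values of $\Mh$ which agree up to constant factors in
size and index. Ullrich~\cite{Ull} has recently obtained Chebyshev norm bounds in
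terms of Hilbert numbers, with examples showing their sharpness, for $\Mh$ and for
the method of~\cite{OZ}. Numerical experiments with $\Mh_r$ are reported
in~\cite{Osi}. We know of no earlier lower bound for the Chebyshev error of $\Mh_r$
which grows with the dimension.

Throughout we write
\[d=q-p,\qquad\theta_j=\sqrt{\frac{p}{d+j}},\qquad
X=CA^+,\qquad Y=A^+B,\qquad S=D-CA^+B.\]
The columns of $K\in\R^{q,d}$ are an orthonormal basis of the kernel of $A$. The
Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. The submatrix of
$Z$ with rows $I$ and columns $J$ is $Z_{I,J}$, a colon stands for all indices, and
$A^+_{J,I}$ means $(A^+)_{J,I}$. The symbol $\lesssim$ hides an absolute constant.

\section{The Construction}\label{sec:con}

In this section we embed a small symmetric matrix $N$ with a large Schur complement
into a matrix $M\in\cM_n$, in such a way that the leading $p\times q$ block of $M$
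has maximal volume.

Let $\cas x=\cos x+\sin x$. For $k\le m$ let $H_{m,k}\in\R^{m,k}$ be the Hartley
type matrix with elements
\[(H_{m,k})_{i,l}=\frac1{\sqrt m}\cas\left(\frac{2\pi i}{m}\Big(l-\frac{k+1}2\Big)\right).\]
These elements are at most $\sqrt{2/m}$ in modulus. The identity
\begin{equation}\label{eq:cas}
\cas x\,\cas y=\cos(x-y)+\sin(x+y)
\end{equation}
shows that the columns are orthonormal. As the frequencies $l-(k+1)/2$ are
symmetric about zero, it also shows that every row has squared norm $k/m$. Let
$\varepsilon_1,\varepsilon_2,\ldots\in\{\pm1\}$ be the Rudin--Shapiro signs. They
satisfy
\begin{equation}\label{eq:RS}
\Big|\sum_{l=1}^L\varepsilon_l\,\zeta^l\Big|\le5\sqrt L
\qquad\text{for all $L\ge1$ and all complex $\zeta$ with $|\zeta|=1$},
\end{equation}
see~\cite{Rud}.

Let $1\le j\le p\le q\le n/4$ and let
\[N=\begin{bmatrix}N_{11}&N_{12}\\N_{12}^T&N_{22}\end{bmatrix}\in\R^{2j,2j}\]
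be symmetric with $N_{11}\in\R^{j,j}$ invertible. We require the singular values of
$N$ to be $2j$ members of the list $\sigma_1,\ldots,\sigma_{p+j}$, and we denote
the remaining members by $\mu_1\ge\cdots\ge\mu_{p-j}$. Put
\[P=N_{11}^{-1}N_{12},\qquad\Sigma=N_{22}-N_{12}^TP,\qquad\Nh=N-\diag(0,\Sigma).\]

Let $u_1,\ldots,u_p$ be the columns of $H_{p,p}$ and $v_1,\ldots,v_p$ those of
$H_{q,p}$. Complete the latter by $z_1,\ldots,z_d$ to an orthonormal basis of
$\R^q$. There are two versions of the remaining bases $f_1,\ldots,f_{n-p}$ and
$g_1,\ldots,g_{n-q}$.
\begin{itemize}
\item In the \emph{flat} version they are the columns of $H_{n-p,n-p}$ and
$H_{n-q,n-q}$.
\item In the \emph{pointed} version they are the columns of
$\diag(1,H_{n-p-1,n-p-1})$ and $\diag(1,H_{n-q-1,n-q-1})$.
\end{itemize}
Let the matrices $U,V,F,G$ consist of the first $j$ of the vectors
$u_l,v_l,f_l,g_l$, respectively. Define $M$ by~\eqref{eq:blocks} with
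\begin{align*}
A&=UN_{11}V^T+\sum_{l=1}^{p-j}\varepsilon_l\mu_l\,u_{j+l}v_{j+l}^T,&
B&=UN_{12}G^T,\\
C&=FN_{12}^TV^T+\sum_{l=1}^{d}\sigma_{n-d+l}\,f_{n-q+l}z_l^T,&
D&=FN_{22}G^T+\sum_{l=1}^{n-q-j}\varepsilon_l\sigma_{p+j+l}\,f_{j+l}g_{j+l}^T.
\end{align*}
In the chosen orthonormal bases, $M$ is the direct sum of $N$ and a diagonal matrix
which carries the other singular values. Hence $M\in\cM_n$, and $M$ is symmetric if
$p=q$. In the same bases, the pseudo skeleton approximation built on $A$ is
\begin{equation}\label{eq:Mhat}
\Nh\oplus\diag(\varepsilon_1\mu_1,\ldots,\varepsilon_{p-j}\mu_{p-j})\oplus0.
\end{equation}
In the pointed version, position $(p+1,q+1)$ of $M$ corresponds to position
$(j+1,j+1)$ of $N$.

\begin{theorem}\label{thm:con}
Let $\tau=\sigma_{p+j}$ and let $\beta$ be the smallest singular value of $N$.
There is an absolute constant $c\in(0,1/4]$ such that $A$ is the unique $p\times q$
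submatrix of $M$ with maximal volume in each of the following cases.
\begin{itemize}
\item[(i)] The version is flat, $q\le c^2n$ and
$\|\Sigma\|_2\le c\,\theta_j\min\{(n/j)\,\tau,\ \sqrt{n/j}\;\beta\}$.
\item[(ii)] The version is pointed, $j=1$, $q\le c^2n$ and
$\|\Sigma\|_2\le c\,\theta_1\tau$.
\item[(iii)] The version is pointed, $\Sigma_{1,1}=0$, $\|Pe_1\|_1\le c\,\theta_1$,
and $n$ is sufficiently large for the given $N$, $p$, $q$ and $(\sigma_k)$.
\end{itemize}
\end{theorem}

The letter $c$ denotes this constant in all later sections. The proof needs two
lemmas. The first is a version of a familiar use of flat trigonometric polynomials,
compare~\cite{Ste}.

\begin{lemma}\label{lem:flat}
Let $x_1,\ldots,x_L$ be consecutive columns of $H_{m,k}$, let $y_1,\ldots,y_L$ be
consecutive columns of $H_{m',k'}$, and let $w_1,\ldots,w_L$ be a monotone sequence
in $[0,w]$. Then
\[\Big\|\sum_{l=1}^L\varepsilon_lw_l\,x_ly_l^T\Big\|_C\le\frac{20\,w}{\sqrt{\max(m,m')}}.\]
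\end{lemma}
\begin{proof}
By~\eqref{eq:cas}, each element is bounded by $(mm')^{-1/2}$ times the sum of two
expressions of the form $|\sum_l\varepsilon_lw_l\zeta^l|$ with $|\zeta|=1$.
Summation by parts and~\eqref{eq:RS} bound each of these by $10w\sqrt L$. Finally,
$L\le\min(m,m')$.
\end{proof}

The second lemma is a certificate for globally maximal volume. Any $p\times q$
submatrix other than $A$ arises from an \emph{exchange}: a set $I$ of $a$ rows of
$A$ is replaced by a set $I'$ of $a$ rows of $D$, and a set $J$ of $b$ columns of
$A$ by a set $J'$ of $b$ columns of $D$, where $a+b\ge1$. Put
\[\alpha=\sqrt{\frac{q+1}{d+1}},\qquad
\eta=\frac p{q+1}=1-\alpha^{-2}=\frac{\theta_1^2}{\alpha^2},\qquad\delta=\frac15,\]
and note that $\alpha^2d\le q$.

\begin{lemma}\label{lem:cert}
Let $M$ be partitioned as in~\eqref{eq:blocks}, where $A\in\R^{p,q}$ has rank $p$
and all diagonal elements of $A^+A$ equal $p/q$. Suppose that for every exchange
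there are $\kappa>0$ and $W\in\R^{a,a}$ with $\|W\|_2\le1$ and $\det W\ge e^{-a/2}$
such that
\begin{gather}
\|Y_{:,J'}\|_F\le\delta\theta_1\sqrt b,\qquad
\|Y_{J,J'}\|_*\le\delta\eta b,\qquad\|X_{I',I}\|_*\le\delta a,\label{eq:c1}\\
\alpha^{-1}\|A^+_{:,I}\|_F\le\delta\kappa^{-1}\sqrt a,\qquad
\|A^+_{J,I}\|_*\le\delta\kappa^{-1}\sqrt{\eta ab},\label{eq:c2}\\
\alpha\|C_{I',:}K\|_F\le\delta\kappa\sqrt a,\qquad
\|WS_{I',J'}\|_*\le\delta\kappa\sqrt{\eta ab}.\label{eq:c3}
\end{gather}
Then $A$ is the unique $p\times q$ submatrix with maximal volume.
\end{lemma}
\begin{proof}
Let $A'$ be the result of an exchange. We first derive a formula for its volume.
Let $R$ be the matrix $[\,A\ \ B_{:,J'}\,]$ without the rows $I$. Its kernel has
dimension $d+a+b$, and a basis of the kernel is formed by the columns of
\[T=\begin{bmatrix}A^+_{:,I}&-Y_{:,J'}\\0&\Id_b\end{bmatrix}
\quad\text{and}\quad K_0=\begin{bmatrix}K\\0\end{bmatrix}.\]
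As $T^TK_0=0$, the orthogonal projection onto the kernel is
$Q=T(T^TT)^{-1}T^T+K_0K_0^T$. Appending a block of rows $R'$ to $R$ multiplies the
squared volume by $\det(R'QR'^T)$. Furthermore, appending the row $e_l^T$ to any
matrix has the same effect on the volume as deleting column $l$. We therefore
obtain the volumes of $A$ and $A'$ by appending to $R$ the blocks
\[R_0=\begin{bmatrix}A_{I,:}&B_{I,J'}\\0&\Id_b\end{bmatrix}
\quad\text{and}\quad
R_1=\begin{bmatrix}(\Id_q)_{J,:}&0\\C_{I',:}&D_{I',J'}\end{bmatrix},\]
respectively. One has $R_0T=\Id$, $R_0K_0=0$ and
\[\Pi:=R_1T=\begin{bmatrix}A^+_{J,I}&-Y_{J,J'}\\X_{I',I}&S_{I',J'}\end{bmatrix},
\qquad L:=R_1K_0=\begin{bmatrix}K_{J,:}\\C_{I',:}K\end{bmatrix}.\]
It follows that
\begin{equation}\label{eq:exchange}
\frac{\vol(A')^2}{\vol(A)^2}
=\det(T^TT)\det\left(LL^T+\Pi(T^TT)^{-1}\Pi^T\right)
=\det\begin{bmatrix}LL^T&\Pi\\-\Pi^T&T^TT\end{bmatrix}.
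\end{equation}

Let $\Delta_1=\diag(\alpha\,\Id_b,\ \alpha\kappa^{-1}W)$ and
$\Delta_2=\diag(\kappa\alpha^{-1}\Id_a,\ \alpha^{-1}\Id_b)$. Multiply the last
matrix in~\eqref{eq:exchange} by $\diag(\Delta_1,\Delta_2)$ on the left and by the
transpose of this factor on the right, and call the result $\Xi$. This multiplies
the determinant by $(\det W)^2\ge e^{-a}$. Applying $t\le e^{t-1}$ to the $2a+2b$
singular values of $\Xi$ gives
\[\frac{\vol(A')^2}{\vol(A)^2}\le\exp\left(\|\Xi\|_*-a-2b\right),\qquad
\|\Xi\|_*\le\|\Delta_1L\|_F^2+\|T\Delta_2\|_F^2+2\|\Delta_1\Pi\Delta_2\|_*.\]
The rows of $K$ have squared norm $d/q\le\alpha^{-2}$. Together with the hypotheses
this yields
\begin{align*}
\|\Delta_1L\|_F^2&\le b+\delta^2a,\\
\|T\Delta_2\|_F^2&\le\delta^2a+\delta^2\eta b+(1-\eta)b,\\
\|\Delta_1\Pi\Delta_2\|_*&\le\delta\left(a+\eta b+2\sqrt{\eta ab}\right)\le2\delta(a+\eta b).
\end{align*}
Hence $\|\Xi\|_*-a-2b\le-(1-4\delta-2\delta^2)(a+\eta b)<0$.
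\end{proof}

For $p=q$, formula~\eqref{eq:exchange} reduces to the classical identity
$\vol(A')/\vol(A)=|\det\Pi|$. Its case $a,b\le1$ is the usual test for locally
maximal volume~\cite{MG,DGTY}.

\begin{proof}[Proof of Theorem~\ref{thm:con}]
The matrix $A^+A=H_{q,p}H_{q,p}^T$ has diagonal elements $p/q$, so it remains to
verify \eqref{eq:c1}--\eqref{eq:c3}. With $K=[\,z_1\ \cdots\ z_d\,]$ one has
\[X=FP^TU^T,\qquad Y=VPG^T,\qquad A^+=VN_{11}^{-1}U^T+A_0,\qquad S=F\Sigma G^T+D_0,\]
where $A_0=\sum_l\varepsilon_l\mu_l^{-1}v_{j+l}u_{j+l}^T$ and $D_0$ is the sum in
the definition of $D$. Since $\mu_l\ge\tau$ and $n-q-1\ge n/2$,
Lemma~\ref{lem:flat} and the bound $\alpha^2d\le q$ give
\begin{equation}\label{eq:rest}
\|A_0\|_2\le\frac1\tau,\qquad\|A_0\|_C\lesssim\frac1{\tau\sqrt q},\qquad
\|D_0\|_C\lesssim\frac\tau{\sqrt n},\qquad
\alpha\|C_{I',:}K\|_F\lesssim\tau\sqrt{\frac{aq}n}.
\end{equation}
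We will use the inequality $\|Z_1Z_2Z_3\|_*\le\|Z_1\|_F\|Z_2\|_2\|Z_3\|_F$, and the
inequality $\|Z\|_*\le a\sqrt b\,\|Z\|_C$ for matrices of size $a\times b$ or
$b\times a$.

We treat cases (i) and (ii) together. Put $\nu=n$ in case (i) and $\nu=1$ in case
(ii). The rows of $U$ and $V$ have norms $\lesssim\sqrt{j/p}$ and
$\lesssim\sqrt{j/q}$, and those of $F$ and $G$ have norms $\lesssim\sqrt{j/\nu}$.
As $\beta\ge\tau$, in both cases
\begin{equation}\label{eq:Gamma}
\Gamma:=\|\Sigma\|_2\le c\,\theta_j\min\{(\nu/j)\,\tau,\ \sqrt{\nu/j}\;\beta\}.
\end{equation}
Every block of
\begin{equation}\label{eq:Ninv}
N^{-1}=\begin{bmatrix}N_{11}^{-1}+P\Sigma^{-1}P^T&-P\Sigma^{-1}\\
-\Sigma^{-1}P^T&\Sigma^{-1}\end{bmatrix}
\end{equation}
has spectral norm at most $1/\beta$. Consequently $\Gamma\ge\beta$,
$\|P\|_2\le\Gamma/\beta\le c\,\theta_j\sqrt{\nu/j}$ and
$\|N_{11}^{-1}\|_2\le2\Gamma/\beta^2$. The number $\omega=\sqrt{(d+j)/q}$ satisfies
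\begin{equation}\label{eq:omega}
\max\{\alpha^{-1},\sqrt{j/p}\}\le\omega\le1,\qquad\omega\,\theta_j=\sqrt{p/q},
\qquad\text{and hence}\qquad\theta_j\sqrt{j/q}\le p/q\le2\eta.
\end{equation}
We obtain
\[\|Y_{:,J'}\|_F\lesssim c\,\theta_j\sqrt b,\qquad
\|Y_{J,J'}\|_*\lesssim c\,b\,\theta_j\sqrt{j/q}\le2c\,\eta b,\qquad
\|X_{I',I}\|_*\lesssim c\,a\,\theta_j\sqrt{j/p}\le c\,a,\]
which gives~\eqref{eq:c1} if $c$ is small enough.

The other conditions are void if $a=0$. For $a\ge1$ put $w=\min\{1,\sqrt{j/a}\}$.
Let $W$ act as multiplication by $w$ on the column space of $F_{I',:}$ and as the
identity on its orthogonal complement. Then $\|W\|_2\le1$ and
$\det W\ge w^j\ge e^{-a/2}$. From~\eqref{eq:rest}, \eqref{eq:omega} and $a\le p$
one gets
\begin{align*}
\alpha^{-1}\|A^+_{:,I}\|_F&\lesssim\sqrt a\,
 \left(\frac\omega\tau+\omega\sqrt{\frac jp}\,\frac\Gamma{\beta^2}\right),\\
\|A^+_{J,I}\|_*&\lesssim\sqrt{\eta ab}\,
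 \left(\frac{\sqrt{a/p}}\tau+\frac jp\,\frac\Gamma{\beta^2}\right),\\
\|WS_{I',J'}\|_*&\lesssim\sqrt{\eta ab}\,
 \left(w\,\frac j\nu\sqrt{\frac qp}\;\Gamma+\tau\sqrt{\frac qn}\right).
\end{align*}
Both $\omega$ and $\sqrt{a/p}$ are at most $\min\{1,\omega/w\}$, and
$j/p\le\omega\sqrt{j/p}$. By~\eqref{eq:Gamma} and~\eqref{eq:omega}, the first two
brackets are therefore at most $x$ and the third is at most $y$, where
\[x=\frac{\min\{1,\omega/w\}}\tau+\frac c\beta\sqrt{\frac\nu q},\qquad
y=\frac{c\,w}\omega\min\left\{\tau,\ \beta\sqrt{\frac j\nu}\right\}+\tau\sqrt{\frac qn}.\]
By~\eqref{eq:rest} one also has $\alpha\|C_{I',:}K\|_F\lesssim y\sqrt a$.
Multiplying out gives
\[xy\le c+\sqrt{\frac qn}+\frac{c^2\sqrt{j/q}}\omega+c\,\frac\tau\beta\sqrt{\frac\nu n}\le4c.\]
With $\kappa=\sqrt{y/x}$ it follows that $x\le2\sqrt c\,\kappa^{-1}$ and
$y\le2\sqrt c\,\kappa$. None of the hidden constants depends on $c$, so
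\eqref{eq:c2} and~\eqref{eq:c3} hold if $c$ is small enough.

In case (iii) take $W=\Id$. The matrix $A$ does not depend on $n$, so we can fix
$\kappa$ so small that~\eqref{eq:c2} holds for all $I$ and $J$. As $n\to\infty$,
all elements of $F$ and $G$ other than $F_{1,1}=G_{1,1}=1$ tend to zero uniformly.
Since $\Sigma_{1,1}=0$, it follows that $\|S\|_C\to0$. Together
with~\eqref{eq:rest} this gives~\eqref{eq:c3} for large $n$. Up to elements which
tend to zero uniformly, $X$ has the single nonzero row $(UPe_1)^T$ and $Y$ has the
single nonzero column $VPe_1$. Using~\eqref{eq:omega} with $j=1$, one finds
\[\|VPe_1\|_2\le c\,\theta_1,\qquad
\|VPe_1\|_\infty\le c\,\theta_1\sqrt{2/q}\le3c\,\eta,\qquad
\|UPe_1\|_\infty\le c\,\theta_1\sqrt{2/p}\le2c.\]
Thus~\eqref{eq:c1} holds for large $n$ if $3c<\delta$.
\end{proof}

We will mostly assemble $N$ from the following blocks. For $s\ge t>0$ and
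$\Gamma\ge t$, let $N(s,t,\Gamma)$ be a symmetric $2\times2$ matrix with
eigenvalues $s$ and $-t$ whose upper left element is $st/\Gamma$. It exists because
$st/\Gamma\in[-t,s]$. Its Schur complement is $\Sigma=-\Gamma$. The corresponding
$\Nh$ is symmetric of rank one, and by taking the trace one sees that
\begin{equation}\label{eq:two}
\text{the nonzero singular value of $\Nh$ is }\ \Gamma+s-t\ge\Gamma.
\end{equation}
Direct sums of matrices of the type $N$ are formed separately in each of the four
blocks.

\section{The Case of Fixed Dimension}

We begin with the second term of~\eqref{eq:triangle}. No assumption on the decay of
the singular values is needed for the two theorems of this section.

\begin{theorem}\label{thm:sv}
Let $1\le j\le p\le q$.
\begin{itemize}
\item[(i)] If $n\ge2q$, then for every $M\in\cM_n$ and $1\le i\le n-j+1$
\[\sigma_{i+j-1}(\Mh)\le\sigma_i+13\,\theta_j
\min\left\{\frac nj\,\sigma_{\lfloor p/2\rfloor+1},\ \sqrt{\frac nj}\;\sigma_i\right\}.\]
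\item[(ii)] If $q\le c^2n$, then there is an $M\in\cM_n$ with
\[\sigma_j(\Mh)\ge\Gamma:=c\,\theta_j
\min\left\{\frac nj\,\sigma_{p+j},\ \sqrt{\frac nj}\;\sigma_{2j}\right\}.\]
If $\Gamma\ge\sigma_{j+1}$, the maximal volume submatrix of this $M$ is unique.
\end{itemize}
\end{theorem}
\begin{proof}
We first prove (ii). If $\Gamma<\sigma_{j+1}$, a diagonal matrix will do. Otherwise
take the flat version of the construction, with $N$ the direct sum of the blocks
$N(\sigma_k,\sigma_{j+k},\Gamma)$ for $k=1,\ldots,j$. Then $\Sigma=-\Gamma\,\Id$
and $\beta=\sigma_{2j}$. The claim follows from Theorem~\ref{thm:con}(i),
\eqref{eq:Mhat} and~\eqref{eq:two}.

For (i) we extend the volume argument of~\cite{HH} from single elements to minors.
Let $R$ be a $p\times(q+l)$ submatrix of $M$. By the Cauchy--Binet formula, the
squared volumes of its $p\times q$ submatrices add up to $\binom{d+l}l\vol(R)^2$
(for $l=1$ see~\cite{MO}). Hence
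\begin{equation}\label{eq:rho}
\vol(R)^2\le\rho\,\vol(A)^2,\qquad\rho=\prod_{k=1}^l\frac{q+k}{d+k}.
\end{equation}
Choose $l=j$ if $d\le p$ and $l=\lfloor jd/p\rfloor$ if $d>p$. Then
$j\le l\le q\le n-q$ and
\begin{equation}\label{eq:choice}
\rho\Big/\binom lj\le(4e\,\theta_j^2)^j.
\end{equation}
In the first case this follows from $q+k\le3p$, $d+k\ge k(d+j)/j$ and
$j!\ge(j/e)^j$. In the second case it follows from $\rho\le(1+p/d)^l\le e^j$ and
$\binom lj\ge(l/j)^j\ge(d/(2p))^j\ge((d+j)/(4p))^j$.

Let $m_j(Z)$ be the sum of the squares of all $j\times j$ minors of $Z$, so that
$\sigma_j(Z)^{2j}\le m_j(Z)$. For a set $J$ of $l$ columns of $B$ one has
\begin{equation}\label{eq:Y}
m_j(Y_{:,J})\le\det\left(\Id+Y_{:,J}^TY_{:,J}\right)
=\frac{\vol([\,A\ \ B_{:,J}\,])^2}{\vol(A)^2}\le\rho.
\end{equation}
Averaging over $J$ gives $m_j(Y)\le\binom{n-q}j\rho/\binom lj$. From
\eqref{eq:choice} and $\binom nj\le(en/j)^j$ we get
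$\sigma_j(Y)\le2e\,\theta_j\sqrt{n/j}$. As $\Mh$ is the product of a submatrix of
$M$ and $[\,A^+A\ \ Y\,]$, it follows that
\[\sigma_{i+j-1}(\Mh)\le\sigma_i\,(1+\sigma_j(Y))\le\sigma_i+2e\,\theta_j\sqrt{n/j}\;\sigma_i.\]

For the other term of the minimum, enlarge $A$ by a set $I$ of $j$ further rows and
by the columns $J$ to a submatrix $Z\in\R^{p+j,q+l}$. Let $[\,K^\perp\ K\,]$ be
orthogonal. Block row elimination and an orthogonal transformation of the first $q$
columns give
\[\vol(Z)^2=\vol\left(\begin{bmatrix}AK^\perp&0&B_{:,J}\\
0&C_{I,:}K&S_{I,J}\end{bmatrix}\right)^2\ge\vol(A)^2\,m_j(S_{I,J}),\]
where we have kept only those terms of the Cauchy--Binet formula which use the
first $p$ columns and $j$ of the last $l$ columns. Suppose that $\vol(Z)>0$, and
put $h=\lfloor p/2\rfloor$. The quotient $m_p(Z)/\vol(Z)^2$ is the $j$-th
elementary symmetric function of the $p+j$ numbers $\sigma_k(Z)^{-2}$. By
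interlacing, at least $p-h+j$ of these are not smaller than $\sigma_{h+1}^{-2}$.
Together with~\eqref{eq:rho} this gives
\[\binom{p-h+j}j\sigma_{h+1}^{-2j}\,\vol(Z)^2\le m_p(Z)\le\binom{p+j}j\rho\,\vol(A)^2.\]
The ratio of the two binomial coefficients is at most $2^j$. Thus
$m_j(S_{I,J})\le\rho\,(2\sigma_{h+1}^2)^j$, which is also true if $\vol(Z)=0$.
Summing over $I$ and averaging over $J$ yields
\[\sigma_j(S)^{2j}\le\binom nj^2\left(8e\,\theta_j^2\sigma_{h+1}^2\right)^j,
\qquad\text{so that}\qquad\sigma_j(S)\le13\,\theta_j\,\frac nj\,\sigma_{h+1}.\]
Finally $\Mh=M\diag(A^+A,\Id)-\diag(0,S)$, and Weyl's inequality gives
$\sigma_{i+j-1}(\Mh)\le\sigma_i+\sigma_j(S)$.
\end{proof}

A large value of $\sigma_{r+1}(\Mh)$ shows only that the bound~\eqref{eq:triangle}
is large. The next theorem shows that the error itself is large. The reason is that
$r$ spurious singular values of $\Mh$ can displace a genuine one whose singular
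vectors are coordinate vectors.

\begin{theorem}\label{thm:low}
Let $1\le r<p\le q\le c^2n$. Then $\cE_n\ge\sigma_k$ for every $k\le r$ with
\begin{equation}\label{eq:t}
\sigma_k<t:=\frac c2\,\theta_r
\min\left\{\frac nr\,\sigma_{p+r},\ \sqrt{\frac nr}\;\sigma_{2r+1}\right\}.
\end{equation}
Furthermore, $\cE_n\ge\max\{\sigma_{r+1},\ c\,\theta_1\sigma_{p+1}\}$.
\end{theorem}
\begin{proof}
Delete $\sigma_k$ from the sequence. The new sequence satisfies
$\sigma_{i+1}\le\sigma_i'\le\sigma_i$. Apply Theorem~\ref{thm:sv}(ii) to it, with
$j=r$ and with $n-1,p-1,q-1$ in place of $n,p,q$. As $p-1\ge p/2$ and
$n-1\ge n/\sqrt2$, the resulting $\Gamma$ satisfies
$\Gamma\ge t>\sigma_k\ge\sigma'_{r+1}$. We obtain a matrix $M'$ with a unique
maximal volume $(p-1)\times(q-1)$ submatrix and with
$\sigma_r(\widehat{M'})>\sigma_k$. Let $M=\diag(\sigma_k,M')\in\cM_n$, and consider
any $p\times q$ submatrix of maximal volume.

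If the first row is not selected, then the selected rows vanish in the first
column. The first column of $\Mh$ is then zero, and so is that of $\Mh_r$. If the
first row is selected, then so is the first column, since the volume is not zero.
The other indices then give the maximal volume submatrix of $M'$. Hence
$\Mh=\diag(\sigma_k,\widehat{M'})$, and the truncation discards the first summand.
In both cases $(\Mh_r)_{1,1}=0$, so the error is at least $\sigma_k$.

A diagonal matrix shows that $\cE_n\ge\sigma_{r+1}$. For the remaining bound we may
thus assume that $\Gamma:=c\,\theta_1\sigma_{p+1}>\sigma_{p+1}$. Take the pointed
version of the construction with $N=N(\sigma_1,\sigma_{p+1},\Gamma)$, to which
Theorem~\ref{thm:con}(ii) applies. By~\eqref{eq:two}, the nonzero singular value of
$\Nh$ exceeds $\sigma_1$, so the truncation retains the first summand
of~\eqref{eq:Mhat}. The element of $\Mh_r-M$ in position $(p+1,q+1)$ is therefore
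$\Gamma$.
\end{proof}

For slowly decaying singular values the upper and lower bounds meet.

\begin{corollary}\label{cor:slow}
Let $\sigma_k\le\Lambda\sigma_{2k}$ for all $k$, let $1\le r<p\le q\le c^2n$, and
let $\Psi$ be given by~\eqref{eq:Psi}. There are positive constants $c_1,c_2$,
depending only on $\Lambda$, such that
\[c_1\min\{\Psi,\sigma_1\}\le\cE_n\le c_2\Psi.\]
\end{corollary}
\begin{proof}
At least half of the numbers $\sigma_1,\ldots,\sigma_{p+1}$ are at most
$\sigma_{\lfloor p/2\rfloor+1}\le\Lambda\sigma_p$. Theorem~\ref{thm:HH} thus gives
$\|\Mh-M\|_C\le\sqrt2\,\Lambda(1+\theta_1)\sigma_p$. Now apply
Theorem~\ref{thm:sv}(i) with $j=\lceil r/2\rceil$ and $i=r+2-j$, and note that
$\theta_j\le\sqrt2\,\theta_r$ and $\sigma_i\le\Lambda\sigma_r$. The upper bound
then follows from~\eqref{eq:triangle}.

By the last statement of Theorem~\ref{thm:low}, each of the first two terms of
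$\Psi$ is at most $\Lambda\cE_n/c$. The third term is at most $2\Lambda^2t/c$, with
$t$ as in~\eqref{eq:t}. If $t>\sigma_1$, then $\cE_n\ge\sigma_1$. If
$t\le\sigma_r$, then $\cE_n\ge\sigma_{r+1}\ge t/\Lambda$. Otherwise
$\sigma_k<t\le\sigma_{k-1}$ for some $2\le k\le r$, and
$\cE_n\ge\sigma_k\ge t/\Lambda$.
\end{proof}

This applies in particular to the class of spectra studied in~\cite{HH}.

\begin{corollary}\label{cor:power}
Let $C_1k^{-s}\le\sigma_k\le C_2k^{-s}$ for all $k$, where $C_1,C_2,s>0$. Consider
any sequence of parameters with $r<p\le q\le c^2n$, $r\to\infty$ and
$n/r\to\infty$.
\begin{itemize}
\item[(i)] If $q=p$, then $\cE_n=O(\sigma_{r+1})$ if and only if
$n/r+\sqrt r=O\big((p/r)^{s-1/2}\big)$. This is impossible for $s<3/2$.
\item[(ii)] If $q=2p$, then $\cE_n=O(\sigma_{r+1})$ if and only if
$n/r=O\big((p/r)^s\big)$. This is impossible for $s<1$.
\end{itemize}
\end{corollary}
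\begin{proof}
Corollary~\ref{cor:slow} holds with $\Lambda=2^sC_2/C_1$. As
$\sigma_1/\sigma_r\to\infty$, one has $\cE_n=O(\sigma_{r+1})$ if and only if
$\Psi/\sigma_r$ is bounded. In case (i) one has $\theta_1=\sqrt p$ and
$\theta_r=\sqrt{p/r}$. In case (ii) both numbers lie in $[1/\sqrt2,1]$. In either
case $\theta_r\sqrt{n/r}\to\infty$, so $\Psi/\sigma_r$ is bounded if and only if
$(\theta_1+\theta_r\,n/r)(r/p)^s$ is bounded. These are the stated conditions. The
impossibility statements follow from $1\le p/r\le n/r$.
\end{proof}

\section{The Case of Unbounded Dimension}

The bounds of Theorems~\ref{thm:HH} and~\ref{thm:HHspd} do not involve $n$. We now
ask for the best bound of this kind for $\Mh_r$ without the assumption of
definiteness.

\begin{theorem}\label{thm:free}
Let $(\sigma_k)$ be any positive nonincreasing sequence and let $1\le r<p\le q$.
For all sufficiently large $n$
\[\cE_n\ge\max\left\{\sigma_1,\ \frac c{20}\sqrt{\frac{p\,\sigma_1\sigma_2}{q-p+1}}\right\}.\]
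Conversely, for all $n>q$ one has $\cE_n\le(1+\max\{1,\theta_1\})\,\sigma_1$, and
if $p=q$ also
\[\cE_n\le2\sigma_1+3\sqrt{p\,\sigma_1\sigma_2}.\]
\end{theorem}

In particular, for large $n$ the worst error is of order
$\sigma_1+\sqrt{p\,\sigma_1\sigma_2}$ if $q=p$, and it lies between $\sigma_1$ and
$2\sigma_1$ if $q\ge2p-1$. An error much larger than $\sigma_1$ needs a second
mechanism. We arrange for two large terms of the singular value decomposition of
$\Mh$ to nearly cancel in one element, and for the truncation to keep only one of
them.

\begin{proof}
The number $t$ in~\eqref{eq:t} tends to infinity with $n$, so
Theorem~\ref{thm:low} gives $\cE_n\ge\sigma_1$ for large $n$. Put
$\Gamma=\frac c2\,\theta_1\sqrt{\sigma_1\sigma_2}$. It remains to show that
$\cE_n\ge\Gamma/10$, and we may assume that $\Gamma\ge10\sigma_1$.

We first construct a $4\times4$ block. Let
$Q=\diag(\sigma_1^{-1},-\sigma_2^{-1},\sigma_3^{-1},-\sigma_4^{-1})$ and
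\[y=\frac{(\sqrt{\sigma_1},\sqrt{\sigma_2},0,0)^T}{\sqrt{\sigma_1+\sigma_2}},\qquad
h=\sqrt{\sigma_1\sigma_2}\;Qy,\qquad
\phi=\frac{\sqrt{\sigma_1\sigma_2}}\Gamma\le\frac1{10}.\]
The vectors $y$ and $h$ are orthonormal. For a unit vector $z$ supported on the
last two coordinates, let $x=\phi h+\sqrt{1-\phi^2}\,z$. Then $x$ and $y$ are
orthonormal, and
\[y^TQy=0,\qquad x^TQy=\Gamma^{-1},\qquad x^TQx=\phi^2h^TQh+(1-\phi^2)z^TQz.\]
Here $|h^TQh|\le\sigma_2^{-1}$, while $z^TQz$ can take every value in
$[-\sigma_2^{-1},\sigma_2^{-1}]$. We can therefore choose $z$ such that
$x^TQx=\sigma_1/\Gamma^2=\phi^2/\sigma_2$.

Let $N_0$ be the matrix of $Q^{-1}$ in an orthonormal basis whose third and fourth
vectors are $x$ and $y$. It has singular values $\sigma_1,\ldots,\sigma_4$. The
trailing $2\times2$ block of $N_0^{-1}$ is invertible, and hence so is the leading
block of $N_0$. By~\eqref{eq:Ninv}, the matrices $\Sigma_0$ and $P_0$ belonging to
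$N_0$ satisfy
\[\Sigma_0=\begin{bmatrix}\sigma_1\Gamma^{-2}&\Gamma^{-1}\\\Gamma^{-1}&0\end{bmatrix}^{-1}
=\begin{bmatrix}0&\Gamma\\\Gamma&-\sigma_1\end{bmatrix},\qquad
\|P_0e_1\|_2=\Gamma\,\|P_0\Sigma_0^{-1}e_2\|_2\le\Gamma\,\|Qy\|_2=\frac c2\,\theta_1.\]
The symmetric matrix $\Nh_0=N_0-\diag(0,\Sigma_0)$ has rank two and positive trace.
It differs from $-\Gamma(e_3e_4^T+e_4e_3^T)$ by at most $2\sigma_1$ in the spectral
norm. Its nonzero eigenvalues are thus $\lambda_+$ and $-\lambda_-$ with
\[0.8\,\Gamma\le\lambda_-<\lambda_+\le1.2\,\Gamma.\]
Let $\xi_+$ and $\xi_-$ be the third components of the corresponding unit
eigenvectors. From $\Nh_0e_3=N_0e_3-\Gamma e_4$ one gets
\[\lambda_+^2\xi_+^2+\lambda_-^2\xi_-^2\ge(0.9\,\Gamma)^2,\qquad
\lambda_+\xi_+^2-\lambda_-\xi_-^2=(N_0)_{3,3}\le0.1\,\Gamma.\]
The first inequality implies $\lambda_+\xi_+^2+\lambda_-\xi_-^2\ge0.675\,\Gamma$.
Subtracting the second gives $\lambda_-\xi_-^2\ge\Gamma/4$.

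Now let $N$ be the direct sum of $N_0$ and the $r-1$ blocks
$N(\sigma_{2k+1},\sigma_{2k+2},2\Gamma)$ for $k=2,\ldots,r$, so that $j=r+1\le p$.
Take the pointed version of the construction. One has $\Sigma_{1,1}=0$ and
$\|Pe_1\|_1\le\sqrt2\,\|P_0e_1\|_2\le c\,\theta_1$, so Theorem~\ref{thm:con}(iii)
applies for large $n$. By~\eqref{eq:Mhat} and~\eqref{eq:two}, the singular values of
$\Mh$ are $r-1$ numbers of size at least $2\Gamma$, followed by $\lambda_+$, by
$\lambda_-$, and by numbers not exceeding $\sigma_1$. The truncation therefore
keeps $\lambda_+$ and discards $\lambda_-$. In position $(p+1,q+1)$ the element of
$\Mh_r$ is $\lambda_+\xi_+^2$ and that of $M$ is $(N_0)_{3,3}$. Their difference is
$\lambda_-\xi_-^2\ge\Gamma/4$, which proves the lower bound.

We turn to the upper bounds. The matrix $\Mh_r$ is obtained from $\Mh$ by an
orthogonal projection on the left, and also by one on the right. Hence
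\begin{equation}\label{eq:proj}
|(\Mh_r-M)_{i,k}|\le\sigma_1+\min\left\{\|\Mh_{i,:}\|_2,\ \|\Mh_{:,k}\|_2\right\}.
\end{equation}
One has $\Mh_{:,k}=My$, where $y$ is column $k$ of $[\,A^+A\ \ Y\,]$ padded with
zeros. The last two steps of~\eqref{eq:Y} with $l=1$ show that the columns of $Y$
have norm at most $\theta_1$. Thus $\|y\|_2\le\max\{1,\theta_1\}$, which gives the
first upper bound.

If $p=q$, then in the same way $\Mh_{i,:}=x^TM$, where $x^T$ is row $i$ of
$\left[\begin{smallmatrix}\Id\\X\end{smallmatrix}\right]$ padded with zeros. Both
$x$ and $y$ have norm at most $\sqrt p$. By the bound of Goreinov and Tyrtyshnikov,
\[|x^TMy|=|\Mh_{i,k}|\le\sigma_1+(p+1)\sigma_{p+1}\le\sigma_1+2p\,\sigma_2.\]
Write $M=\sigma_1uv^T+M''$ with unit vectors $u,v$ and $\|M''\|_2=\sigma_2$. Then
$\sigma_1|u^Tx|\,|v^Ty|\le\sigma_1+3p\,\sigma_2$, and so
\[\min\left\{\|M^Tx\|_2,\|My\|_2\right\}
\le\sigma_1\sqrt{|u^Tx|\,|v^Ty|}+\sqrt p\,\sigma_2
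\le\sigma_1+(\sqrt3+1)\sqrt{p\,\sigma_1\sigma_2}.\]
Inserting this into~\eqref{eq:proj} completes the proof.
\end{proof}

\section{Concluding Remarks}

For positive definite matrices, truncating the maximal volume approximation as
in~\cite{HH} and truncating the core as in~\cite{OZ} lead to similar guarantees.
For general matrices only the second method has an error bound of order
$\sigma_{r+1}$ which is independent of the dimension. As our examples for $p=q$ are
symmetric, it is definiteness rather than symmetry which makes
Theorem~\ref{thm:HHspd} possible. On the other hand, for slowly decaying singular
values and $q\le c^2n$, Corollary~\ref{cor:slow} shows that the estimate
\eqref{eq:triangle} used in~\cite{HH} has the correct worst case order as long as it
stays below $\sigma_1$.

These are worst case statements, and they do not contradict good behaviour of the
method on typical matrices. We have not tried to optimise the constant $c$, which
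is small, and our lower bounds do not cover $q>c^2n$. We have also not determined
how quickly $\cE_n$ grows from $\sigma_1$ to its limiting order. For $p<q<2p-1$,
Theorem~\ref{thm:free} gives that limiting order only up to a factor of order at
most $\sqrt{\sigma_1/\sigma_2}$.

\end{document}
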